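# Linear Sketches for Distributed Tucker Decomposition: A Cube-Root Law at Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FlyCom² framework of Chen, Larsson, and Huang computes Tucker factors from Gaussian sketches that are summed over the air. With $d$ feature modes, its squared error can stay a factor of order $d$ above the optimum, however many sketches arrive. We determine, up to a constant in the exponent, how many non-adaptive linear measurements are needed to reduce this factor to $\alpha$. Let the modes have size $I\ge4r$, let the rank $r$ exceed an absolute constant, and let $1+\varepsilon\le\alpha\le d$ with $\varepsilon>0$ fixed. The minimum number of noiseless measurements is $\exp(\Theta(\Phi+\ln dI))$, where

$$
\Phi=\begin{cases}(rd/\alpha^2)^{1/3},& r\le\sqrt{\alpha d},\\[2pt] \sqrt{d/\alpha}\,\ln\big(er/\sqrt{\alpha d}\big),& r\ge\sqrt{\alpha d}.\end{cases}
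$$

Thus, at fixed rank and mode size, a constant factor costs $\exp(\Theta(d^{1/3}))$ measurements. At low rank, polynomially many measurements reach a factor of about $\sqrt{rd}$ and no better. The lower bound holds for every decoder and also with channel noise. The matching scheme assumes noiseless sums and uses exhaustive search at the server.

## I. Introduction

Data gathered by edge devices often have several attributes and are naturally stored as a tensor. The Tucker decomposition summarizes such data by one low-dimensional sub-space per attribute. *Distributed tensor decomposition* (DTD) seeks these sub-spaces without collecting the data. Linear sketches suit this task, because a multi-access channel can add them through *over-the-air computation* (AirComp).

FlyCom² [1] follows this route. Each device multiplies an unfolding of its tensor by a Gaussian *dimension reduction mapping* (DRM), and the server estimates each mode's principal eigenspace from the sums. The analysis in [1] bounds the Tucker error by a sum of mode-wise errors, whose excess decays inversely with communication time. The limit of this process is the *higher-order SVD* (HOSVD). With $d$ feature modes, the HOSVD is within a factor $d$ of the optimal squared error [2], and Fahrbach and Ghadiri showed that this factor is tight [3].

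This leaves two problems. The first is whether a different DRM can remove the factor $d$. The second is how much air time any such improvement must cost. The one-pass methods of [4], [5] also have guarantees in terms of summed mode-wise errors. Sketches that preserve the Tucker least-squares subproblems [6], [7] have size exponential in $d$. We know of no earlier non-adaptive linear scheme with factor $o(d)$ and size $e^{o(d)}$. Nor do we know of a superpolynomial lower bound when, as in [1], only the factors are requested. Counting parameters cannot give one, since the factors have fewer than $dIr$ of them.

This work answers both problems through the following contributions.

- *Lower Bound for Arbitrary Linear Sketches:* We construct two Gaussian tensor distributions that need different factors, yet look alike to every small linear sketch. The main new tool is a comparison inequality for random quadratic forms. It can be applied one mode at a time, even when the measurements have no product structure.
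- *Matching Sketch Design:* We keep the unfolding-times-DRM form of FlyCom², but change the DRM and share it with the server. The server then estimates a surrogate for the joint Tucker error.
- *Air-Time Law:* The two bounds agree up to a constant in the exponent. With polynomial air time, the factor $d$ can be reduced to roughly $\sqrt{rd}$ at low rank, but by only a constant factor when $r\ge d^2$ and $I$ is polynomial in $r$.

Several ideas come from other areas. Approximating a union by Chebyshev polynomials is due to Linial and Nisan [8]. A cube-root exponent arises from a similar extrapolation problem in noisy population recovery [9], [10]. There the observation channel is prescribed, whereas our lower bound must cover every choice of measurements. Our estimator is a Gaussian version of classical shadows [11]. Its sampler combines CountSketch [12], exponential scaling [13], and the post-processing idea of [14].

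Section II gives the model and Section III states the law. Sections IV and V present the lower bound and the scheme. Section VI concludes, and the longer proofs are in the Appendix.

## II. Models and Metrics

### A. Distributed Tucker Decomposition

The tensor has $d\ge2$ feature modes of size $I$ and one uncompressed sample mode, so $d=N-1$ in the notation of [1]. Its $J\ge1$ samples are the columns of $X\in\mathbb R^{I^d\times J}$ and are divided among the devices. The case $J=1$ is an ordinary order-$d$ tensor. Put $R=XX^\top$ and $R^{(n)}=X^{(n)}X^{(n)\top}$, where $X^{(n)}$ is the mode-$n$ unfolding.

A solution is a tuple $P=(P_1,\dots,P_d)$ of rank-$r$ orthogonal projectors. Write $Q_n=\mathrm{Id}-P_n$, and use the same symbol for its action on mode $n$ of a tensor. The letters $c,C$ denote positive constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm.

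### B. Linear Over-the-Air Sketching

A *linear scheme of size $m$* draws $S_1,\dots,S_m\in\mathbb R^{I^d\times J}$ from a seed independent of $X$. The server receives the seed and the numbers $\mathrm{Tr}(S_a^\top X)$, and outputs $\hat P$ by any measurable rule.

Each number is a sum of local terms, so it takes one real AirComp symbol for any number of devices. Conversely, a MIMO slot with $N_{\rm r}$ receive antennas and data-independent linear precoding supplies at most $2N_{\rm r}$ such numbers, plus noise. Lower bounds on $m$ therefore also bound air time on noisy channels. The model excludes feedback and data-dependent precoding, including information carried by power control.

### C. Error Metric

The Tucker error is

$$
\mathrm{err}_R(P)=\Big\|\Big(\mathrm{Id}-\bigotimes_nP_n\Big)X\Big\|_F^2=\mathrm{Tr}\Big[R\Big(\mathrm{Id}-\bigotimes_nP_n\Big)\Big],
$$

and $\mathrm{OPT}=\min_P\mathrm{err}_R(P)$. Since the $Q_n$ commute,

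$$
Q_n\preceq \mathrm{Id}-\bigotimes_lP_l\preceq\sum_lQ_l. \tag{1}
$$

A scheme has *ratio* $\alpha$ if, for every $X$, it achieves $\mathrm{err}_R(\hat P)\le\alpha\,\mathrm{OPT}$ with probability at least $2/3$. Let $m^\star(\alpha)$ be the least size of such a scheme.

**Remark 1 (Error Floor of FlyCom²).** The following variant of the example in [3] shows that a new decoder alone cannot help. Let $r\ge2$ and let $e_0,\dots,e_r$ be orthonormal. Dataset $i\in\{1,2\}$ contains

- the samples $\sqrt d\,e_j^{\otimes d}$ for $j\notin\{1,2\}$;
- the $d$ samples with $e_i$ in one mode and $e_0$ elsewhere;
- the sample $e_{3-i}^{\otimes d}$.

Both datasets have $\mathrm{OPT}\le1$. By (1), the two errors of any $P$ sum to at least $\sum_n\sum_{j=0}^r\|Q_ne_j\|^2\ge d$. The datasets have the same matrices $R^{(n)}$, so their sketches under independent private Gaussian DRMs have the same law. Every decoder of those sketches thus has ratio at least $d/2$.

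## III. Overview of the Air-Time Law

Define

$$
\kappa=\min\Big\{\Big(\frac{rd}{\alpha^2}\Big)^{1/3},\Big(\frac d\alpha\Big)^{1/2}\Big\},\qquad
\Lambda=\frac{rd}{\alpha^2\kappa^3}=\max\Big\{1,\frac r{\sqrt{\alpha d}}\Big\}.
$$

Then the exponent in the abstract is $\Phi=\kappa\ln(e\Lambda)$.

**Theorem 1 (Air-Time Law).** There are absolute constants $r_0,c>0$, and a constant $C_\varepsilon$ for each $\varepsilon\in(0,1]$, with the following property. If $r\ge r_0$, $I\ge4r$, $J\ge1$, and $1+\varepsilon\le\alpha\le d$, then

$$
\boxed{\,c\,(\Phi+\ln dI)\le\ln m^\star(\alpha)\le C_\varepsilon(\Phi+\ln dI).\,}
$$

The lower bound is proved in Section IV and the upper bound in Section V.

**Corollary 1.** Let $r\ge r_0$ and $I\ge4r$. Put $\ell=\ln dI$ and fix $b>0$.

1. For fixed $r$, $I$, and $\alpha>1$, we have $m^\star(\alpha)=\exp(\Theta(d^{1/3}))$ as $d\to\infty$.
2. If $r\le d/\ell$, ratio $\max\{2,\sqrt{rd/\ell^3}\}$ is attainable with size $(dI)^{O(1)}$. Every scheme of size at most $(dI)^b$ has ratio at least $c_b\sqrt{rd/\ell^3}$.
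3. If $r\ge d^2$, every scheme of size at most $r^b$ has ratio at least $c_bd$.

*Proof.* Part 1 and the attainability in part 2 follow by substitution. For the other claims we may assume $2\le\alpha\le d$. In part 2, Theorem 1 forces $\kappa\le C_b\ell$. Hence $\alpha\ge c_b\min\{\sqrt{rd/\ell^3},d/\ell^2\}$, and the first term is the smaller. In part 3, $\Lambda\ge\sqrt r$, so $\Phi\ge\frac12\sqrt{d/\alpha}\,\ln r$. ∎

**Remark 2 (Origin of the Cube Root).** Summing mode-wise errors charges a data component once for every mode that discards it. The Tucker error charges it only once. A degree-$k$ polynomial that corrects this overcounting to within a factor $\alpha$ has coefficients of size $e^{O(k)}$. Estimating its terms costs a further factor $\exp(O(rd/(\alpha k)^2))$. The two exponents balance at $k^3=rd/\alpha^2$.

## IV. Lower Bound for Arbitrary Linear Sketches

It suffices to treat $J=1$, since other samples can be set to zero.

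### A. Random Frames

Put $s=\lfloor r/2\rfloor$ and $q=4r$, and regard $\mathbb R^q$ as a sub-space of $\mathbb R^I$. A *random frame* is a matrix $\Sigma=\frac1s\sum_{l=1}^sv_lv_l^\top$, where the $v_l$ are independent uniform unit vectors in $\mathbb R^q$. It has trace one and rank at most $s$.

**Lemma 1 (One-Mode Comparison).** Let $r\ge r_0$. Let $\Sigma,\Sigma'$ be independent random frames and let $v$ be a uniform unit vector in $\mathbb R^q$. For every complex $q\times q$ matrix $M$ and every $z\in\mathbb C$,

$$
\mathsf E\big|\mathrm{Tr}\big[M((1-z)\Sigma+z\Sigma')\big]\big|\le\Big(1+\frac{C_1|z|^2}{s}\Big)\mathsf E|v^\top Mv|,
$$

where $C_1$ is an absolute constant.

*Proof.* See Appendix B.

The factor in Lemma 1 will be raised to the power $d$. It is therefore essential that its constant term is exactly one and that it has no term linear in $|z|$.

Draw independent frames $\Sigma_{n,i}$ for $n\le d$ and $i\in\{0,1,2\}$. For $i=1,2$, define

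$$
F_i(z)=\bigotimes_{n=1}^d\big((1-z)\Sigma_{n,0}+z\Sigma_{n,i}\big).
$$

**Lemma 2.** For $r\ge r_0$, fixed unit vectors $a,b\in(\mathbb R^q)^{\otimes d}$, and $z\in\mathbb C$,

$$
q^d\,\mathsf E|a^\top F_i(z)b|\le\exp(C_1d|z|^2/s).
$$

*Proof.* Condition on all tensor factors except the $n$-th. The bilinear form is then a linear functional of that factor. By Lemma 1, we may replace the factor with $v_nv_n^\top$ at a cost of $1+C_1|z|^2/s$. After $d$ replacements, the expectation is $\mathsf E|a^\top v|\,|b^\top v|$ with $v=\bigotimes_nv_n$. Since $\mathsf Evv^\top=q^{-d}\mathrm{Id}$, Cauchy–Schwarz bounds it by $q^{-d}$. ∎

### B. Two Hard Distributions

Let $B=\bigotimes_n\Sigma_{n,0}$. Let $G_i$ be the average, over $n$, of the matrix obtained from $B$ by replacing $\Sigma_{n,0}$ with $\Sigma_{n,i}$. Then $F_i'(0)/d=G_i-B$. We will imitate this difference using matrices of very small trace.

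Fix an integer $1\le k\le c\sqrt{d/\alpha}$, and set

$$
\beta=10^{-5}/\alpha,\qquad \lambda=\frac{2k^2}{\beta d}.
$$

For small enough $c$ we have $\lambda\le1$. Markov's polynomial inequality states that $|f'(0)|\le(2k^2/\lambda)\max_{[0,\lambda]}|f|$ when $\deg f\le k$. By finite-dimensional duality, there are finitely many $p_j\in[0,\lambda]$ and $c_j\in\mathbb R$ such that

$$
\sum_j|c_j|\le\beta,\qquad \frac{f'(0)}d=\sum_jc_jf(p_j)\quad\text{whenever }\deg f\le k. \tag{2}
$$

Put $D_i^\pm=\sum_j\max\{\pm c_j,0\}F_i(p_j)$, which is positive semidefinite. Under hypothesis $i\in\{1,2\}$, the tensor is $x\sim\mathcal N(0,R_i)$ on $(\mathbb R^q)^{\otimes d}$, where

$$
R_i=B+G_i+D_i^-+D_{3-i}^++\beta q^{-d}\,\mathrm{Id}. \tag{3}
$$

Good factors must retain frames $0$ and $i$, and rank $r$ is too small to retain all three frames. A successful scheme must therefore distinguish the hypotheses.

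**Lemma 3.** Let $r\ge r_0$, and let $d$ exceed a sufficiently large absolute constant. For a scheme of ratio $\alpha\ge1$, let $\mathrm{TV}$ be the total variation distance between its observations under the two hypotheses, conditional on the frames and the seed. Then $\mathsf E\,\mathrm{TV}\ge1/4$.

*Proof.* See Appendix C.

### C. Measurement Bound

Lemma 2 and (2) limit how well any sketch can distinguish the hypotheses. This yields the main lower bound.

**Theorem 2 (Lower Bound).** Let $r\ge r_0$, $I\ge4r$, and $\alpha\ge1$. Then $m^\star(\alpha)\ge dr(I-r)$. Moreover, for every integer $1\le k\le c\sqrt{d/\alpha}$,

$$
m^\star(\alpha)\ge\frac15\Big(\frac{c\,rd}{\alpha^2k^3}\Big)^{(k+1)/4}.
$$

*Proof.* See Appendix D.

To deduce the lower bound of Theorem 1, take $k=\lfloor c'\kappa\rfloor$ with $c'$ small. If $k\ge1$, we obtain $m^\star\ge\frac15(e\Lambda)^{c'\kappa/4}=\frac15e^{c'\Phi/4}$. If $k=0$, then $\Phi=O(\ln r)$. In both cases, combining with $m^\star\ge dr(I-r)\ge dI$ proves the claim.

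## V. Sketch Design Attaining the Bound

In this section $1\le r\le I$ and $1+\varepsilon\le\alpha\le d$. Constants may depend on $\varepsilon\in(0,1]$. Set

$$
k=\lceil4\kappa/\varepsilon\rceil,\qquad\theta=(rdk)^{-1/2},\qquad z_j=(1-\theta)^j\quad(0\le j\le k).
$$

### A. A Surrogate for the Tucker Error

The operator $W=\sum_nQ_n$ has eigenvalues in $\{0,\dots,d\}$, and $\mathrm{Id}-\bigotimes_nP_n$ is the projector onto its range. We approximate the indicator of $w\ge1$ by a short sum of exponentials.

**Lemma 4.** There is a function $\psi(w)=\sum_{j=0}^kb_jz_j^w$ with $\psi(0)=0$ and

$$
1\le\psi(w)\le(1-3\varepsilon/8)\,\alpha\qquad(1\le w\le d).
$$

The number $V=e^{2k}(\sum_j|b_j|)^2$ satisfies $\ln V\le C(\Phi+\ln dI)$.

*Proof.* See Appendix E.

The surrogate $\Psi(P)=\mathrm{Tr}[R\,\psi(W)]$ therefore obeys

$$
\mathrm{err}_R(P)\le\Psi(P)\le(1-3\varepsilon/8)\,\alpha\,\mathrm{err}_R(P). \tag{4}
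$$

Let $\phi(w)=\psi(w+1)-\psi(w)$ and $W_{<n}=\sum_{l<n}Q_l$. Telescoping gives

$$
\Psi(P)=\sum_n\Psi_n,\qquad\Psi_n=\mathrm{Tr}[R\,Q_n\phi(W_{<n})].
$$

With $\tau_n=\mathrm{Tr}(Q_nR^{(n)})$, we have $|\Psi_n|\le\alpha\tau_n$ and $\tau_n\le\mathrm{err}_R(P)$.

### B. Estimation from Linear Sketches

Each $\Psi_n$ is a weighted sum over vectors that are defined without reference to $P$.

**Lemma 5.** For each $n$, there are $L\le J(2I)^{Cd}$ fixed linear combinations $y_1,\dots,y_L$ of the columns of $X^{(n)}$ with the following property. For every $P$, there are numbers $H_i$, independent of $X$, such that the weights $w_i=\|Q_ny_i\|^2$ satisfy

$$
\sum_iw_i=\tau_n,\qquad\sum_iw_iH_i=\Psi_n,\qquad\sum_iw_iH_i^2\le V\tau_n.
$$

*Proof.* See Appendix F.

The server need not receive all these vectors. It only needs to sample an index in proportion to $w_i$. The next lemma is a form of the sampling results in [13], [14], proved here for completeness.

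**Lemma 6.** Let $0<\eta<1/2$. There is a random, data-independent choice of $(\eta^{-1}\ln 2L)^{O(1)}$ linear combinations of $y_1,\dots,y_L$ with the following property. For any fixed matrix $Q$ with some $Qy_i\ne0$, the server can output an index whose law is within $\eta$ in total variation of the law proportional to $\|Qy_i\|^2$.

*Proof.* See Appendix G.

### C. The Scheme

Put $\delta=\varepsilon/40$ and $t=\lceil40dV/\delta^2\rceil$.

> **Algorithm 1: Joint Factor Detection**
>
> 1. *Sample reduction.* If $J>J'=\lceil CI^d/\delta^2\rceil$, replace $X$ by $X\Omega/\sqrt{J'}$, where $\Omega$ is a standard Gaussian $J\times J'$ matrix. This map is composed with those below and needs no transmission.
> 2. *Gaussian sketches.* For each mode, aggregate enough FlyCom² sketches to form a sample covariance $\hat R^{(n)}$ within a factor $1\pm\delta/(\alpha d)$ of $R^{(n)}$ in the semidefinite order.
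> 3. *Sampling sketches.* Aggregate $\lceil CdI^2\ln 2d\rceil$ independent batches. Each contains $t$ independent samplers per mode from Lemma 6, with $\eta=1/(10dt)$.
> 4. *Scoring.* For a candidate $P$, a batch gives the estimate $\sum_n\mathrm{Tr}(Q_n\hat R^{(n)})\bar H_n$, where $\bar H_n$ averages $H_i$ over the $t$ indices sampled for mode $n$. The score of $P$ is the median over batches.
> 5. *Selection.* Output the lowest-scoring member of a finite list built from the $\hat R^{(n)}$, as specified in Appendix H.

Every aggregated vector has the form $X^{(n)}\omega$, and all the vectors $\omega$ are drawn in advance.

**Theorem 3 (Upper Bound).** For $1\le r\le I$ and $1+\varepsilon\le\alpha\le d$, Algorithm 1 with noiseless sums has ratio $\alpha$ and size at most $\exp(C_\varepsilon(\Phi+\ln dI))$.

*Proof.* See Appendix H.

## VI. Conclusion

We have determined, up to a constant in the exponent, the cost of improving the Tucker approximation ratio of FlyCom² within non-adaptive linear sketching. At low rank, changing the DRM reduces the ratio from order $d$ to about $\sqrt{rd}$ at polynomial cost. Further improvement follows a cube-root law.

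The result concerns scaling with the number of modes, and its constants are too large to guide designs with three or four modes. The lower bound does not cover ranks below $r_0$. The scheme is not computationally efficient, and its behavior at finite SNR is not analyzed.

## Appendix

### A. Standard Tools

Here $g$ is a standard Gaussian vector, and $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

- **(T1)** A nonzero real polynomial $f(g)$ of degree at most two satisfies $\|f\|_4\le C\|f\|_1$ [15] and $\Pr(|f|\le u\|f\|_1)\le C\sqrt u$ [16].
- **(T2)** For symmetric $A$, $\Pr(|g^\top Ag-\mathrm{Tr}A|>u)\le2\exp(-c\min\{u^2/\|A\|_F^2,u/\|A\|\})$ [17].
- **(T3)** For $0<\delta<1$, the sample covariance of at least $C(D+u)/\delta^2$ draws from $\mathcal N(0,A)$ in $\mathbb R^D$ lies between $(1-\delta)A$ and $(1+\delta)A$ with probability at least $1-2e^{-u}$ [17].
- **(T4)** For positive definite $A_1,A_2$, the total variation distance between $\mathcal N(0,A_1)$ and $\mathcal N(0,A_2)$ is at most $\frac32\|A_1^{-1/2}(A_2-A_1)A_1^{-1/2}\|_F$ [18].
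- **(T5)** Some distribution on at most $\binom{I+6}6$ points of $\mathbb R^I$ has the same moments as $g$ up to degree six (Tchakaloff's theorem [19]).

### B. Proof of Lemma 1

We may take $M$ symmetric and nonzero. Put $\zeta=q\,v^\top Mv$. Multiply $M$ by a complex scalar so that

$$
\mathsf E|\zeta|=1,\qquad\mathsf E\zeta=1-\gamma,\qquad0\le\gamma\le1.
$$

*Moment bounds.* We have $g^\top Mg=\chi\zeta$ in distribution, where $\chi=\|g\|^2/q$ is independent of $\zeta$ and has mean one. Jensen's inequality gives $\mathsf E\chi^4\ge1$ and $\mathsf E\chi^{-1/4}\ge1$. Apply (T1) to the real and imaginary parts of $g^\top Mg$, one of which has $L^1$ norm at least $1/2$. This gives

$$
\|\zeta\|_4\le C,\qquad\mathsf E|\zeta|^{-1/4}\le C,\qquad|\zeta|\le q\|M\|_F\le Cs. \tag{5}
$$

The last bound uses $2\|M\|_F^2=\mathrm{Var}(g^\top Mg)\le C$ and $q\le9s$. For $n\ge8$ independent copies, the AM–GM and Jensen inequalities give

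$$
\mathsf E\Big(\frac1n\sum_{l\le n}|\zeta_l|\Big)^{-2}\le\big(\mathsf E|\zeta|^{-2/n}\big)^n\le\big(\mathsf E|\zeta|^{-1/4}\big)^8\le C. \tag{6}
$$

Let $\zeta_l,\zeta_l'$, $l\le s$, be independent copies of $\zeta$, and let a bar denote an average over $l$. We must show that $Y=\bar\zeta+z(\bar\zeta'-\bar\zeta)$ satisfies $\mathsf E|Y|\le1+C|z|^2/s$. We split into cases at an absolute constant $\gamma_0$ chosen below.

*Case $\gamma\ge\gamma_0$.* By (5),

$$
\mathsf E|Y|^2\le(1-\gamma_0)^2+C(1+|z|^2)/s\le1+C|z|^2/s
$$

for large $s$. This suffices.

*Case $\gamma<\gamma_0$.* Define

$$
A=\frac1s\sum_l|\zeta_l|,\qquad b_l=|\zeta_l|-\mathrm{Re}\,\zeta_l,\qquad Z=\mathrm i\,\mathrm{Im}\,\bar\zeta+z(\bar\zeta'-\bar\zeta).
$$

Then $0\le b_l\le2|\zeta_l|$, $\mathsf Eb_l=\gamma$, and $Y-A=Z-\bar b$. Hence

$$
|Y|\le\frac{|Y|^2+A^2}{2A}=\mathrm{Re}\,Y+\frac{|Z-\bar b|^2}{2A}. \tag{7}
$$

Since $(\mathrm{Im}\,\zeta_l)^2\le2|\zeta_l|b_l$, Cauchy–Schwarz gives $\|\mathrm{Im}\,\zeta\|_1\le\sqrt{2\gamma}$. The variable $\mathrm{Im}\,\zeta$ is itself a quadratic form in $v$, so the first bound in (5), rescaled, gives $\|\mathrm{Im}\,\zeta\|_4\le C\sqrt\gamma$. Now $Z$ is an average of $s$ independent centered variables, so $\|Z\|_4^2\le C(\gamma+|z|^2)/s$. By Cauchy–Schwarz and (6),

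$$
\mathsf E\frac{|Z|^2}{2A}\le\frac{C(\gamma+|z|^2)}s. \tag{8}
$$

Next expand $\bar b^2$ into diagonal and off-diagonal terms:

$$
\mathsf E\frac{\bar b^2}{2A}\le\mathsf E\Big[b_1\frac{|\zeta_1|}{\sum_l|\zeta_l|}\Big]+\frac s2\,\gamma^2\,\mathsf E\frac1{\sum_{l\ge3}|\zeta_l|}.
$$

The second term is at most $C\gamma^2$ by (6). By (5), the fraction in the first term is at most $U/(1+U)$, where $U=Cs/\sum_{l\ge2}|\zeta_l|$. This variable is independent of $b_1$, and $\mathsf EU\le C$ by (6). By concavity, the first term is at most $(1-c_1)\gamma$ for an absolute $c_1>0$. Choose $\gamma_0$ so small that the two terms total at most $(1-c_1/2)\gamma$.

Finally, use $|Z-\bar b|^2\le(1+c_1/4)\bar b^2+(1+4/c_1)|Z|^2$ in (7). Together with (8), this gives

$$
\mathsf E|Y|\le1-\gamma+(1-c_1/4)\gamma+C(\gamma+|z|^2)/s.
$$

Once $s$ exceeds an absolute constant, the total coefficient of $\gamma$ is nonpositive. ∎

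### C. Proof of Lemma 3

*Typical frames.* Put $S_n=\Sigma_{n,0}+\Sigma_{n,1}+\Sigma_{n,2}$. For $s\ge19$,

$$
r\,\mathsf E\|S_n\|_F^2\le r(3/s+9/q)\le2.9^2.
$$

The variables $\xi_n=\max\{0,3-\sqrt r\|S_n\|_F\}$ are thus independent, lie in $[0,3]$, and have mean at least $0.1$. Also $\mathsf E\prod_n\|S_n\|\le(9/r)^{d/2}$.

Each of $B$, $G_i$, $F_i(p_j)$ is dominated by $\bigotimes_nS_n$, and $\|S_n\|\ge1/q$. Hence $\|R_i\|\le3\prod_n\|S_n\|$. For large $d$, the Chebyshev and Markov inequalities show that, with probability at least $0.98$,

$$
\frac1d\sum_n\xi_n\ge0.05,\qquad\max_i\|R_i\|\le300(9/r)^{d/2}. \tag{9}
$$

Fix frames satisfying (9).

*Each hypothesis has a good solution.* Choose $P_n$ to contain the ranges of $\Sigma_{n,0}$ and $\Sigma_{n,i}$. It makes no error on $B+G_i$, and the remaining terms of (3) have trace at most $2\beta$. Under hypothesis $i$, therefore, $\mathrm{OPT}\le200\beta$ with probability at least $0.99$.

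*No solution suits both.* The matrix $B+G_1+G_2$ is the average over $n$ of $B$ with its $n$-th factor replaced by $S_n$. For every $P$, (1) gives

$$
\mathrm{err}_{R_1}(P)+\mathrm{err}_{R_2}(P)\ge\frac1d\sum_n\mathrm{Tr}(Q_nS_n)\ge\frac1d\sum_n\xi_n\ge0.05. \tag{10}
$$

*One sample represents its distribution.* Both $\mathrm{err}_{xx^\top}(P)$ and $\mathrm{err}_{R_i}(P)$ depend only on the compressions of the $P_n$ to $\mathbb R^q$. These lie in $\{A:0\preceq A\preceq\mathrm{Id}\}$. Take an operator-norm net of this set with radius $10^{-4}/d$. The product of $d$ such nets has at most $(Cd)^{dq^2}$ points.

Since $\mathrm{Tr}R_i\le3$, (T2) gives, for each fixed $0\preceq A\preceq\mathrm{Id}$ on the tensor space,

$$
\Pr\big(|x^\top Ax-\mathrm{Tr}(AR_i)|>0.005\big)\le2e^{-c/\|R_i\|}.
$$

Apply this to $A=\mathrm{Id}$ and to $A=\mathrm{Id}-\bigotimes_nA_n$ for every net point $(A_1,\dots,A_d)$. For large $r_0$ and $d$, the quantity $(r/9)^{d/2}$ exceeds any fixed multiple of $dq^2\ln(Cd)$. By (9), the union bound then fails with probability at most $0.01$. Rounding to the net changes a tensor product by at most $10^{-4}$ in norm. With probability at least $0.99$, it follows that

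$$
\sup_P|\mathrm{err}_{xx^\top}(P)-\mathrm{err}_{R_i}(P)|\le0.01.
$$

*Conclusion.* Under hypothesis $i$, the output satisfies $\mathrm{err}_{R_i}(\hat P)\le200\alpha\beta+0.01=0.012$ with probability at least $2/3-0.02$. By (10), these events for $i=1,2$ are disjoint. The seed-averaged distance is therefore at least $0.29$. Averaging over frames gives at least $0.98\cdot0.29>1/4$. ∎

### D. Proof of Theorem 2

*Dimension bound.* Let $U_n=[\mathrm{Id}_r;Z_n]$, where the $Z_n\in\mathbb R^{(I-r)\times r}$ are independent standard Gaussian matrices. Take $x=\sum_{j\le r}\bigotimes_nU_ne_j$. Then $\mathrm{OPT}=0$, and any zero-error solution has $\mathrm{range}(P_n)=\mathrm{range}(U_n)$, which determines $Z_n$.

For some seed, the polynomial map from $(Z_n)\in\mathbb R^{dr(I-r)}$ to the $m$ observations is therefore injective on a set of positive measure. Outside a null set, this map has locally constant rank. If $m<dr(I-r)$, the rank theorem makes it locally a projection with positive-dimensional fibers. By Fubini's theorem, every measurable set on which it is injective is then null, a contradiction.

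*Main bound.* The condition $1\le k\le c\sqrt{d/\alpha}$, with $c$ small, makes $d$ large enough for Lemma 3.

Fix the seed and project the measurement vectors onto $(\mathbb R^q)^{\otimes d}$. Replace them by an orthonormal basis $a_1,\dots,a_{m'}$ of their span, where $m'\le m$. Given the frames, the observations are centered Gaussian with covariance $(a_u^\top R_ia_v)_{u,v}\succeq\beta q^{-d}\mathrm{Id}$.

By (3), $R_1-R_2=\Delta_1-\Delta_2$, where $\Delta_i=F_i'(0)/d-\sum_jc_jF_i(p_j)$. Thus (T4) gives

$$
\mathrm{TV}\le\frac3{2\beta}\sum_{i=1}^2\sum_{u,v}q^d|a_u^\top\Delta_ia_v|. \tag{11}
$$

Write $q^da_u^\top F_i(z)a_v=\sum_lf_lz^l$. Cauchy's formula and Lemma 2 give $\mathsf E|f_l|\le\rho^{-l}e^{C_1d\rho^2/s}$ for every $\rho>0$. By (2), all terms of degree at most $k$ cancel, so

$$
q^da_u^\top\Delta_ia_v=-\sum_jc_j\sum_{l>k}f_lp_j^l.
$$

Choose $\rho^2=ks/(C_1d)$. If $\rho\ge2\lambda$, the expected modulus of this expression is at most $2\beta(e\lambda/\rho)^{k+1}$. Lemma 3 and (11) now give

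$$
\frac14\le6m^2(e\lambda/\rho)^{k+1},\qquad\text{so}\qquad m\ge\frac15\Big(\frac{\rho}{e\lambda}\Big)^{(k+1)/2}.
$$

If $\rho<2\lambda$, the last inequality holds simply because $m\ge1$. Finally,

$$
\Big(\frac\rho{e\lambda}\Big)^2=\frac{s\beta^2d}{4e^2C_1k^3}\ge\frac{c\,rd}{\alpha^2k^3}.\qquad∎
$$

### E. Proof of Lemma 4

Put $\nu=1-(1-\theta)^d$ and $u(w)=(1-(1-\theta)^w)/\nu$. For $1\le w\le d$ we have $u_1\le u(w)\le1$, where $u_1=\theta/\nu\ge\max\{\theta,1/d\}$. Whichever term defines $\kappa$,

$$
k^2u_1\ge\max\Big\{\frac{k^{3/2}}{\sqrt{rd}},\frac{k^2}d\Big\}\ge\frac8{\varepsilon\alpha}.
$$

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $A=T_k(1+2u_1)\ge1+2k^2u_1$. Define

$$
\psi(w)=\frac{A-T_k(1+2u_1-2u(w))}{A-1}.
$$

Then $\psi(0)=0$. For $1\le w\le d$, the argument of $T_k$ lies in $[-1,1]$. Hence

$$
1\le\psi(w)\le1+\frac2{A-1}\le1+\frac{\varepsilon\alpha}8\le(1-3\varepsilon/8)\,\alpha,
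$$

where the last step uses $1\le\alpha/(1+\varepsilon)\le(1-\varepsilon/2)\alpha$.

The argument of $T_k$ is affine in $(1-\theta)^w$, with absolute coefficient sum at most $7/\nu$. The absolute coefficient sum of $T_k$ is at most $3^k$, and $A\le6^k$. Thus $\psi$ has the required form, with $\sum_j|b_j|\le\alpha(21/\nu)^k$.

Finally, $\nu\ge\frac12\min\{1,\theta d\}$. Since $k\le C\sqrt{d/\alpha}$, we also have $(\theta d)^{-2}=rk/d\le C\Lambda$. So $V\le\alpha^2(C\Lambda)^k$. The claim follows from $k\le4\kappa/\varepsilon+1$ and $\Lambda\le I$. ∎

### F. Proof of Lemma 5

For $0\le z\le1$, put $h_{z,l}(g)=z+(1-z)(g^\top P_lg-r)/2$. In a basis that diagonalizes $P_l$, Gaussian moments give

$$
\begin{aligned}
\mathsf E[h_{z,l}\,gg^\top]&=P_l+zQ_l,\\
\mathsf E[h_{z,l}^2\,gg^\top]&=P_l+z^2Q_l+(1-z)^2\big(\tfrac r2\mathrm{Id}+P_l\big)\preceq\big(1+2r(1-z)^2\big)\mathrm{Id}.
\end{aligned}
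$$

These identities involve moments of degree at most six, so they also hold for the finite distribution in (T5). Draw $g_1,\dots,g_{n-1}$ independently from that distribution, and set

$$
\Gamma=\bigotimes_{l<n}g_lg_l^\top,\qquad H=\sum_jb_j(z_j-1)\prod_{l<n}h_{z_j,l}(g_l).
$$

Then $\mathsf E\Gamma=\mathrm{Id}$. Since $\bigotimes_{l<n}(P_l+zQ_l)=z^{W_{<n}}$, we have $\mathsf E[H\Gamma]=\phi(W_{<n})$. Cauchy–Schwarz over $j$, together with $0\le1-z_j\le\min\{1,k\theta\}$, gives

$$
\mathsf E[H^2\Gamma]\preceq\Big(\sum_j|b_j|\Big)^2e^{2rdk^2\theta^2}\,\mathrm{Id}=V\,\mathrm{Id}.
$$

Let an index $i$ specify a value of $(g_1,\dots,g_{n-1})$, a coordinate in each mode after $n$, and a sample. Contract the first $n-1$ modes with the specified vectors and take the specified mode-$n$ fiber. Multiply it by $\sqrt{\Pr(g_1,\dots,g_{n-1})}$ to obtain $y_i$, and let $H_i$ be the corresponding value of $H$. For $p=0,1,2$,

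$$
\sum_i\|Q_ny_i\|^2H_i^p=\mathrm{Tr}\big[R\,Q_n\,\mathsf E(H^p\Gamma)\big].
$$

This proves the three relations. There are at most $J\binom{I+6}6^d$ indices. ∎

### G. Proof of Lemma 6

Put $w_i=\|Qy_i\|^2$, scaled in the analysis so that $\sum_iw_i=1$. Draw independent unit exponentials $\mu_i$, and put $a_i=\sqrt{w_i/\mu_i}$.

The variables $a_i^{-2}$ are exponential with rates $w_i$, so the index maximizing $a_i$ has exactly the desired law. Their minimum is a unit exponential. By memorylessness, the gap to the next smallest stochastically dominates a unit exponential. With probability at least $1-2\eta$, the minimum is thus at most $1/\eta$ and the gap is at least $\eta$. The largest $a_i$ then exceeds all others by at least $\eta^3/6$.

With probability at least $1-\eta$, every $\mu_i$ is at least $\eta/L$. Also $\mathsf E[\mu_i^{-1};\mu_i\ge\eta/L]\le1+\ln(L/\eta)$. By Markov's inequality, $\sum_ia_i^2\le(1+\ln(L/\eta))/\eta$ with probability at least $1-2\eta$.

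Hash the vectors $y_i/\sqrt{\mu_i}$, with independent random signs, into $h=\lceil C\eta^{-7}\ln(2L/\eta)\rceil$ buckets, and transmit the bucket sums. The server estimates $a_i$ by the norm of $Q$ times the sum in the bucket of $i$. The mean squared error is at most $\sum_ja_j^2/h$, so the error is below $\eta^3/12$ with probability at least $3/4$.

Medians over $\lceil C\ln(2L/\eta)\rceil$ independent hashings achieve this accuracy for all $i$ with probability at least $1-\eta$. The largest estimate then identifies the maximizer. The total failure probability is at most $5\eta$, and replacing $\eta$ by $\eta/5$ completes the proof. ∎

### H. Proof of Theorem 3

By (T3), Step 1 preserves $R$, and hence every error, within a factor $1\pm\delta$ with probability at least $0.95$. We work with the reduced data from now on, so $\ln L\le Cd\ln 2I$. Step 2 succeeds with probability at least $0.95$ using $C(I+\ln d)(\alpha d)^2$ columns per mode. Condition on both successes.

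*Candidate list.* Let $\tau=\sum_n\min_{P_n}\mathrm{Tr}(Q_n\hat R^{(n)})$. By (1), $\mathrm{OPT}/2\le\tau\le2d\,\mathrm{OPT}$, and an optimal tuple $P^*$ has $\mathrm{Tr}(Q_n^*\hat R^{(n)})\le4\tau$ for each $n$.

As $P_n$ ranges over the rank-$r$ projectors satisfying this last inequality, the matrices $Q_n(\hat R^{(n)})^{1/2}$ lie in a Frobenius ball of radius $2\sqrt\tau$. Choose a net of them with radius $\delta\sqrt\tau/(2d^{3/2})$ and at most $(1+8d^{3/2}/\delta)^{I^2}$ points. If $\tau=0$, one point suffices. Keep one projector for each point, and let the list be the product of these sets. Its logarithmic size is at most $CdI^2\ln 2d$.

Some listed $P'$ satisfies $\|(P_n'-P_n^*)X^{(n)}\|_F\le\delta\sqrt{\mathrm{OPT}}/d$ for every $n$. Replacing one factor at a time gives $\mathrm{err}_R(P')\le(1+\delta)^2\mathrm{OPT}$.

*Scores.* The list is independent of Step 3. Fix a listed $P$, and suppose first that the samplers are exact. Modes with $\tau_n=0$ contribute zero. By Lemma 5, a batch estimate has bias at most

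$$
\frac\delta{\alpha d}\sum_n|\Psi_n|\le\delta\,\mathrm{err}_R(P)
$$

and variance at most $4dV\,\mathrm{err}_R(P)^2/t$. By Chebyshev's inequality and (4), it lies within $(1\pm2\delta)\Psi(P)$ with probability at least $0.9$. The actual samplers lower this probability by at most $dt\eta=0.1$. Hoeffding's inequality and a union bound show that all listed scores have this accuracy with probability at least $0.95$.

*Ratio and size.* Compare the output with $P'$, use (4), and undo Step 1. With probability at least $0.85$, the ratio is at most

$$
\frac{1+\delta}{1-\delta}\cdot\frac{1+2\delta}{1-2\delta}\,(1+\delta)^2\Big(1-\frac{3\varepsilon}8\Big)\alpha\le e^{9\delta-3\varepsilon/8}\,\alpha\le\alpha.
$$

The size is polynomial in $d$, $I$, and $V$, so Lemma 4 gives the stated bound. ∎
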